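\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\hx}{\hat x}
\newcommand{\hu}{\hat u}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\title{\sffamily A short convergence proof for the projected
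primal-dual splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Brice\~no-Arias and
L\'opez Rivera for monotone inclusions with a priori information on solutions.
After the extrapolation step is absorbed into a shifted dual variable, the basic
estimate of their method compares two sums of squares, and the projection steps
can only decrease each square. Weak convergence, the accelerated rate and the
linear rate all follow from this one inequality, with the original stepsize
conditions and constants. The same argument improves the linear rate. For weak
convergence, the original proof uses the unstated assumption that the operator
describing the a priori information is nonexpansive. We need only demiclosedness,
and we show by an example that the assertion fails if this is dropped.
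\end{abstract}

{\bfseries Keywords:} a priori information, convergence rates, Fej\'er
monotonicity, monotone inclusions, primal-dual splitting

\section{Introduction}

This paper concerns the convergence analysis of the projected primal-dual
splitting of Brice\~no-Arias and L\'opez Rivera \cite{BL}. Their method solves a
composite monotone inclusion whose primal solution is sought among the fixed
points of an operator $T$ and whose dual solution is sought in a closed subspace
$V$. It extends the algorithms of \cite{CP,Condat,Vu} by applying $T$ and the
projector $P_V$ at every iteration. The main theorem of \cite{BL} consists of a
one-step inequality and three convergence results: weak convergence for constant
stepsizes, an $O(1/k^2)$ bound on the squared primal error under primal strong
monotonicity, and linear convergence under primal and dual strong monotonicity.

Without a priori information, the usual short route to weak convergence is to
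regard the method as a proximal point or forward-backward iteration in a metric
that couples the primal and dual variables \cite{HY,Condat,Vu}. The rates can be
treated with variable metrics of the same kind \cite{CV}. However, applying $T$ to
the primal variable may increase distances in such a metric. The proof in
\cite{BL} therefore follows \cite{CP}: it carries bilinear terms from one
iteration to the next and controls them by a separate computation for each of the
three results. Weak convergence is proved again in \cite{BDV}, for $V$ equal to
the whole space and a randomized extension of the method, by means of a tuned
Young inequality and a coupled metric on a product of three spaces. The extension
in \cite{BDLS} is obtained by reduction to \cite{BL}.

In this paper we remove the bilinear terms once, by an exact identity, before
choosing the parameters. The result is inequality \eqref{e:key}, which contains
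only squared norms. It gives Fej\'er monotonicity and the accelerated rate by
direct substitution, and it gives the linear rate after one use of Young's
inequality and one of convexity. No result of \cite{BL} is used.

The idea of measuring a corrected dual variable in a diagonal metric is not new.
The closest work is the TriPD method of Latafat, Freris and Patrinos
\cite[Algorithm~1 and Theorem~II.5]{LFP} for finite-dimensional convex
optimization with constant stepsizes, where the diagonal metric permits random
block updates. A shifted dual variable is also used in \cite{PT} to obtain a
diagonal Fej\'er inequality for the method of \cite{CP}. Our contribution is to
show that a shift of this kind, suitably scaled, accommodates $T$, $P_V$, the
forward step in the dual variable and all three parameter rules of \cite{BL}.

One correction to the statement is unavoidable. In the arXiv version of \cite{BL},
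$T$ is only assumed to be averaged quasi-nonexpansive, whereas the proof of weak
convergence uses that $T$ is nonexpansive. Under the stated assumption alone, the
iterates can converge to a point which is not a solution (see
Remark~\ref{r:main}\ref{r:counter}). For that item we assume that $\Id-T$ is
demiclosed at $0$, which holds for every nonexpansive $T$. The other items need no
such assumption.

Section~\ref{sec2} collects notation, three textbook facts and the usual
forward-backward estimate. Section~\ref{sec3} contains the problem, the theorem and
its proof. In Section~\ref{sec4} we interpret the shifted variable for convex
optimization with equality constraints, and Section~\ref{sec5} concludes.

\section{Notation and preliminaries}
\label{sec2}

Throughout, $\HH$ and $\GG$ are real Hilbert spaces, $\weakly$ denotes weak
convergence, $P_X$ is the projector onto a nonempty closed convex set $X$, and
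$1/(+\infty)=0$. An operator $M\colon\HH\to2^{\HH}$ is $\rho$-strongly monotone if
$\scal{x-y}{u-v}\ge\rho\|x-y\|^2$ whenever $u\in Mx$ and $v\in My$, and it is
$\rho$-cocoercive if $M^{-1}$ has this property. The value $\rho=0$ is allowed. A
$\beta$-cocoercive map with $\beta>0$ is Lipschitz continuous, and for
$\beta=+\infty$ it is constant. We write $J_M=(\Id+M)^{-1}$ and
$B\,\square\,D=(B^{-1}+D^{-1})^{-1}$. For $\alpha\in\left]0,1\right[$, a map
$T\colon\HH\to\HH$ with $\Fix T\ne\varnothing$ is $\alpha$-averaged
quasi-nonexpansive if
\begin{equation}
\label{e:T}
(\forall x\in\HH)(\forall y\in\Fix T)\quad
\|Tx-y\|^2+\frac{1-\alpha}{\alpha}\|Tx-x\|^2\le\|x-y\|^2 .
\end{equation}
We say that $\Id-T$ is demiclosed at $0$ if $y_n\weakly y$ and $y_n-Ty_n\to0$ imply
$y\in\Fix T$. We use the following facts, which can be found in \cite{BC}.
\begin{itemize}
\item[(F1)] The resolvent of a maximally monotone operator is single-valued and
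everywhere defined. So is its inverse, if the operator is also $\delta$-strongly
monotone with $\delta>0$.
\item[(F2)] The sum $M$ of a maximally monotone operator and an everywhere defined
monotone Lipschitz map is maximally monotone. In particular, $z_n\weakly z$,
$v_n\in Mz_n$ and $v_n\to0$ imply $0\in Mz$.
\item[(F3)] (Opial's lemma) Let $Z$ be a nonempty subset of a Hilbert space. If
$(\|z_k-z\|)_{k\in\NN}$ converges for every $z\in Z$ and every weak sequential
cluster point of $(z_k)_{k\in\NN}$ lies in $Z$, then $(z_k)_{k\in\NN}$ converges
weakly to a point of $Z$.
\end{itemize}
The following estimate for one forward-backward step is standard.

\begin{lemma}
\label{l:fb}
Let $M\colon\HH\to2^{\HH}$ be maximally monotone and $\rho$-strongly monotone, let
$Q\colon\HH\to\HH$ be $\beta$-cocoercive, where $\rho\ge0$ and
$\beta\in\left]0,+\infty\right]$, and let $\tau>0$. If
$p=J_{\tau M}(x-\tau(Qx+y))$ and $0\in M\hx+Q\hx+\hat y$, then
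\[
\frac{\|x-\hx\|^2}{\tau}\ge\Big(\frac1\tau+2\rho\Big)\|p-\hx\|^2
+\Big(\frac1\tau-\frac1{2\beta}\Big)\|p-x\|^2+2\scal{p-\hx}{y-\hat y}.
\]
\end{lemma}

\begin{proof}
Set $q=Qx-Q\hx$. Since $(x-p)/\tau-Qx-y\in Mp$ and $-Q\hx-\hat y\in M\hx$,
\[
\frac1\tau\scal{p-\hx}{x-p}\ge\rho\|p-\hx\|^2+\scal{p-\hx}{q}+\scal{p-\hx}{y-\hat y}.
\]
The left side equals $(\|x-\hx\|^2-\|p-\hx\|^2-\|p-x\|^2)/(2\tau)$. On the right,
$q=0$ if $\beta=+\infty$, and otherwise
$\scal{p-\hx}{q}\ge\beta\|q\|^2-\|p-x\|\,\|q\|\ge-\|p-x\|^2/(4\beta)$.
\end{proof}

\section{Problem and main results}
\label{sec3}

The setting is that of \cite[Problem~3.1]{BL}. We make explicit the maximality of
$B$, which is needed there for the algorithm to be defined.

\begin{problem}
\label{prob:main}
Let $\rho,\chi\in\left[0,+\infty\right[$ and
$\beta,\delta\in\left]0,+\infty\right]$. The operators $A\colon\HH\to2^{\HH}$ and
$B,D\colon\GG\to2^{\GG}$ are maximally monotone, $A$ is $\rho$-strongly monotone,
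$B$ is $\chi$-cocoercive and $D$ is $\delta$-strongly monotone. The map
$C\colon\HH\to\HH$ is $\beta$-cocoercive, $T\colon\HH\to\HH$ is $\alpha$-averaged
quasi-nonexpansive, and $L\colon\HH\to\GG$ is nonzero, linear and bounded, with
range contained in a closed vector subspace $V$ of $\GG$. The problem is to
\begin{equation}
\label{e:prob}
\text{find }(\hx,\hu)\in\Fix T\times V\quad\text{such that}\quad
\begin{cases}
0\in A\hx+C\hx+L^*\hu\\
0\in B^{-1}\hu+D^{-1}\hu-L\hx .
\end{cases}
\end{equation}
Its solution set $Z$ is assumed to be nonempty.
\end{problem}

The second inclusion says that $\hu\in(B\,\square\,D)(L\hx)$, so $Z$ is the set of
primal-dual solutions considered in \cite{BL}. By (F1), $D^{-1}$ is a
$\delta$-cocoercive map from $\GG$ to $\GG$. When $T=\Id$ and $V=\GG$, the problem
is solved in \cite{Vu}, and accelerated and linearly convergent variants of that
method are given in \cite{BCHH}. Instances in convex optimization are treated in
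\cite{CP,Condat}, and the parameter rules in \ref{t:iii} and \ref{t:iv} below
originate in \cite[Section~5]{CP}. The following is \cite[Theorem~3.2]{BL}, with
the correction to \ref{t:ii} described in the introduction.

\begin{theorem}
\label{thm:main}
Let $(\theta_k)_{k\in\NN}$, $(\tau_k)_{k\in\NN}$ and $(\gamma_k)_{k\in\NN}$ take
values in $\left]0,1\right]$, $\left]0,2\beta\right[$ and
$\left]0,2\delta\right[$, respectively. Set
\[
a_k=\frac1{\tau_k}-\frac1{2\beta}>0,\qquad b_k=\frac1{\gamma_k}-\frac1{2\delta}>0,
\]
and suppose that $\|L\|^2\le a_0b_0$. Given $x^0=\bar x^0\in\HH$ and $u^0\in\GG$,
iterate
\begin{equation}
\label{e:alg}
(\forall k\in\NN)\quad
\left\lfloor
\begin{array}{l}
\eta^{k+1}=J_{\gamma_kB^{-1}}\big(u^k+\gamma_k(L\bar x^k-D^{-1}u^k)\big)\\
u^{k+1}=P_V\eta^{k+1}\\
p^{k+1}=J_{\tau_kA}\big(x^k-\tau_k(L^*u^{k+1}+Cx^k)\big)\\
x^{k+1}=Tp^{k+1}\\
\bar x^{k+1}=x^{k+1}+\theta_k(p^{k+1}-x^k),
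\end{array}
\right.
\end{equation}
with the conventions $p^0=x^{-1}=x^0$, $\eta^0=u^0$ and $\theta_{-1}=1$. Let
$(\hx,\hu)\in Z$ be arbitrary and write
$\Delta_k=\|x^k-\hx\|^2/\tau_k+\|u^k-\hu\|^2/\gamma_k$.
\begin{enumerate}
\item\label{t:i} For every $k\in\NN$,
\begin{align*}
\Delta_k\ge{}&\Big(\frac1{\tau_k}+2\rho\Big)\|p^{k+1}-\hx\|^2
+\Big(\frac1{\gamma_k}+2\chi\Big)\|\eta^{k+1}-\hu\|^2+a_k\|p^{k+1}-x^k\|^2\\
&+b_k\|\eta^{k+1}-u^k\|^2+2\scal{L(p^{k+1}-x^k)}{\eta^{k+1}-\hu}\\
&-2\theta_{k-1}\scal{L(p^k-x^{k-1})}{\eta^k-\hu}
-2\theta_{k-1}\|L\|\,\|p^k-x^{k-1}\|\,\|\eta^{k+1}-u^k\|.
\end{align*}

\item\label{t:ii} Let $\rho=\chi=0$, $\theta_k\equiv1$, $\tau_k\equiv\tau$,
$\gamma_k\equiv\gamma$ and $\|L\|^2<a_0b_0$, and let $\Id-T$ be demiclosed at $0$.
Then $(x^k,u^k)_{k\in\NN}$ converges weakly to a point of $Z$.

\item\label{t:iii} Let $\rho>0$, $\chi=0$, $D^{-1}=0$, $\|L\|^2=a_0b_0$ and
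\[
(\forall k\in\NN)\quad\theta_k=\frac1{\sqrt{1+2\rho\tau_k}},\qquad
\tau_{k+1}=\theta_k\tau_k,\qquad\gamma_{k+1}=\frac{\gamma_k}{\theta_k}.
\]
Then, for every $\varepsilon>0$ and all sufficiently large $k$,
\[
\|x^k-\hx\|^2\le\frac{1+\varepsilon}{\rho^2k^2}
\left(\frac{\|x^0-\hx\|^2}{\tau_0^2}
+\frac{\|L\|^2}{1-\tau_0/(2\beta)}\|u^0-\hu\|^2\right).
\]

\item\label{t:iv} Let $\rho>0$ and $\chi>0$, and set
\[
\mu=\frac{2\sqrt{\rho\chi}}{\|L\|},\qquad
\kappa=\min\left\{\frac{\mu\rho}{\rho+\frac{\mu}{4\beta}},
\frac{\mu\chi}{\chi+\frac{\mu}{4\delta}}\right\},\qquad
\frac1\tau=\frac{2\rho}{\mu}+\frac1{2\beta},\qquad
\frac1\gamma=\frac{2\chi}{\mu}+\frac1{2\delta}.
\]
Let $\tau_k\equiv\tau$, $\gamma_k\equiv\gamma$ and
$\theta_k\equiv\theta\in\left](1+\kappa)^{-1},1\right]$. Then
$\omega=(1+\theta)/(2+\kappa)$ lies in $\left](1+\kappa)^{-1},\theta\right[$ and,
for every $k\in\NN$,
\begin{multline*}
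\Big(\chi(1-\omega)+\frac{\mu}{4\delta}\Big)\|u^k-\hu\|^2
+\Big(\rho+\frac{\mu}{4\beta}\Big)\|x^k-\hx\|^2\\
\le\omega^k\left(\Big(\chi+\frac{\mu}{4\delta}\Big)\|u^0-\hu\|^2
+\Big(\rho+\frac{\mu}{4\beta}\Big)\|x^0-\hx\|^2\right).
\end{multline*}
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:i}: Since $\ran L\subset V$, we have $L^*u^k=L^*\eta^k$ for every $k$. Apply
Lemma~\ref{l:fb} to $(A,C)$ with $(y,\hat y)=(L^*\eta^{k+1},L^*\hu)$, and to
$(B^{-1},D^{-1})$ with $(y,\hat y)=(-L\bar x^k,-L\hx)$. The sum of the two
inequalities is
\begin{align}
\Delta_k\ge{}&\Big(\frac1{\tau_k}+2\rho\Big)\|p^{k+1}-\hx\|^2
+\Big(\frac1{\gamma_k}+2\chi\Big)\|\eta^{k+1}-\hu\|^2
+a_k\|p^{k+1}-x^k\|^2\nonumber\\
&+b_k\|\eta^{k+1}-u^k\|^2+2\scal{L(p^{k+1}-\bar x^k)}{\eta^{k+1}-\hu}.
\label{e:base}
\end{align}
This gives \ref{t:i}, because $\bar x^k=x^k+\theta_{k-1}d$ with $d=p^k-x^{k-1}$, and
\[
\scal{Ld}{\eta^{k+1}-\hu}=\scal{Ld}{\eta^k-\hu}+\scal{Ld}{\eta^{k+1}-u^k}
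\le\scal{Ld}{\eta^k-\hu}+\|L\|\,\|d\|\,\|\eta^{k+1}-u^k\|.
\]

\emph{The common estimate.} Define the shifted dual variables
\begin{equation}
\label{e:shift}
w^k=u^k+\frac{L(\bar x^k-x^k)}{b_k},\qquad
\zeta^{k+1}=\eta^{k+1}+\frac{L(p^{k+1}-x^k)}{b_k},
\end{equation}
and the energy
\[
E_k=\frac{\|x^k-\hx\|^2}{\tau_k}+\frac{\|u^k-\hu\|^2}{2\delta}+b_k\|w^k-\hu\|^2
=\Delta_k+b_k\big(\|w^k-\hu\|^2-\|u^k-\hu\|^2\big).
\]
Note that $w^0=u^0$, so $E_0=\Delta_0$. With
$(u,w,\eta,\zeta)=(u^k,w^k,\eta^{k+1},\zeta^{k+1})$, the second line of
\eqref{e:base} is $b_k$ times the left side of the identity
\begin{multline*}
\|\eta-u\|^2+2\scal{(\zeta-\eta)-(w-u)}{\eta-\hu}\\
=\big(\|\zeta-\hu\|^2-\|\eta-\hu\|^2\big)-\big(\|w-\hu\|^2-\|u-\hu\|^2\big)
+\|\eta-w\|^2-\|\zeta-\eta\|^2 .
\end{multline*}
(To check it, translate so that $\hu=0$; both sides are then
$\|u\|^2-\|\eta\|^2+2\scal{\zeta-w}{\eta}$.) Since
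$\|\zeta^{k+1}-\eta^{k+1}\|\le\|L\|\,\|p^{k+1}-x^k\|/b_k$, we obtain, with
$c_k=a_k-\|L\|^2/b_k$,
\begin{equation}
\label{e:key}
\boxed{
\begin{aligned}
E_k\ge{}&\Big(\frac1{\tau_k}+2\rho\Big)\|p^{k+1}-\hx\|^2
+\Big(\frac1{2\delta}+2\chi\Big)\|\eta^{k+1}-\hu\|^2+b_k\|\zeta^{k+1}-\hu\|^2\\
&+b_k\|\eta^{k+1}-w^k\|^2+c_k\|p^{k+1}-x^k\|^2 .
\end{aligned}}
\end{equation}
The first line is compared with $E_{k+1}$ term by term. Indeed, set
$t_k=\theta_kb_k/b_{k+1}$. By \eqref{e:alg}, \eqref{e:shift} and $\ran L\subset V$,
we have $w^{k+1}=P_V\big((1-t_k)\eta^{k+1}+t_k\zeta^{k+1}\big)$. As $\hx\in\Fix T$
and $\hu\in V$, it follows that, whenever $t_k\le1$,
\begin{equation}
\label{e:proj}
\begin{gathered}
\|x^{k+1}-\hx\|\le\|p^{k+1}-\hx\|,\qquad\|u^{k+1}-\hu\|\le\|\eta^{k+1}-\hu\|,\\
\|w^{k+1}-\hu\|^2\le(1-t_k)\|\eta^{k+1}-\hu\|^2+t_k\|\zeta^{k+1}-\hu\|^2 .
\end{gathered}
\end{equation}

\ref{t:ii}: Here $t_k=1$, $b_k=b_0$ and $c_k=c_0>0$. By \eqref{e:key},
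\eqref{e:proj} and \eqref{e:T},
\begin{equation}
\label{e:fejer}
E_k\ge E_{k+1}+b_0\|\eta^{k+1}-w^k\|^2+c_0\|p^{k+1}-x^k\|^2
+\frac{1-\alpha}{\alpha\tau}\|Tp^{k+1}-p^{k+1}\|^2 .
\end{equation}
Hence $(E_k)$ converges, $(w^k)$ is bounded, and the three norms in
\eqref{e:fejer} tend to $0$. It follows in turn that $\bar x^k-x^k\to0$,
$w^k-u^k\to0$, $\eta^{k+1}-u^k\to0$ and $E_k-\Delta_k\to0$. Thus $(\Delta_k)$
converges for every $(\hx,\hu)\in Z$. By (F3), applied in $\HH\times\GG$ with the
squared norm $\|x\|^2/\tau+\|u\|^2/\gamma$, it remains to show that
$(x^{k_n},u^{k_n})\weakly(x,u)$ implies $(x,u)\in Z$.

In that case $(p^{k_n+1},\eta^{k_n+1})\weakly(x,u)$ as well. Demiclosedness gives
$x\in\Fix T$, and $u\in V$ because $u^k\in V$ for $k\ge1$. Let $\boldsymbol M$ be
the sum of the maximally monotone operator $(p,\eta)\mapsto Ap\times B^{-1}\eta$
and the monotone Lipschitz map $(p,\eta)\mapsto(Cp+L^*\eta,D^{-1}\eta-Lp)$. By
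\eqref{e:alg}, the set $\boldsymbol M(p^{k+1},\eta^{k+1})$ contains
\[
\Big(\frac{x^k-p^{k+1}}{\tau}+Cp^{k+1}-Cx^k,\;
\frac{u^k-\eta^{k+1}}{\gamma}+D^{-1}\eta^{k+1}-D^{-1}u^k+L(\bar x^k-p^{k+1})\Big),
\]
which tends to $0$. By (F2), $0\in\boldsymbol M(x,u)$, and so $(x,u)\in Z$.

\ref{t:iii}: The sequence $(\tau_k)$ decreases and
\[
\frac1{\tau_{k+1}}-\frac1{\tau_k}=\frac{2\rho}{1+\sqrt{1+2\rho\tau_k}} .
\]
These increments are bounded away from $0$, so $\tau_k\to0$. Hence they tend to
$\rho$, and averaging gives $k\tau_k\to1/\rho$. In particular
$\gamma_k=\gamma_0\tau_0/\tau_k\to+\infty$, so the standing condition
$\gamma_k<2\delta$ means that $\delta=+\infty$. Therefore $b_k=1/\gamma_k$,
$t_k=1$ and $\tau_k\gamma_k\|L\|^2=\tau_0\gamma_0\|L\|^2=1-\tau_0/(2\beta)$, whence
$\tau_kc_k=(\tau_0-\tau_k)/(2\beta)\ge0$. Now \eqref{e:key} and \eqref{e:proj} give
\[
\frac{E_k}{\tau_k}\ge\frac{1+2\rho\tau_k}{\tau_k^2}\|x^{k+1}-\hx\|^2
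+\frac{\|w^{k+1}-\hu\|^2}{\tau_k\gamma_k}=\frac{E_{k+1}}{\tau_{k+1}} .
\]
Thus $\|x^k-\hx\|^2\le\tau_kE_k\le\tau_k^2\,\Delta_0/\tau_0$. This proves the claim,
since $k\tau_k\to1/\rho$ and $\Delta_0/\tau_0$ is the expression in parentheses in
\ref{t:iii}.

\ref{t:iv}: Here $a_k=2\rho/\mu$, $b_k=b:=2\chi/\mu\le1/\gamma$, $c_k=0$,
$t_k=\theta$ and $\kappa=\min\{2\rho\tau,2\chi\gamma\}$. After multiplication by
$2/\mu$, the assertion reads
\begin{equation}
\label{e:goal}
\frac{\|x^k-\hx\|^2}{\tau}+\Big(\frac1\gamma-\omega b\Big)\|u^k-\hu\|^2
\le\omega^k\Delta_0 ,
\end{equation}
which is clear for $k=0$. For the moment, let $\omega$ be any number in
$[(1+\kappa)^{-1},\theta]$. Set $\lambda=\omega/\theta\le1$ and
\[
F_k=\frac{\|x^k-\hx\|^2}{\tau}+\frac{\|u^k-\hu\|^2}{2\delta}
+\lambda b\|w^k-\hu\|^2,\qquad
m=\frac{\omega(1+\kappa)}{\gamma}-\theta b\ge\frac1{2\delta}+(1-\theta)b .
\]
Young's inequality gives
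$\|\eta^{k+1}-w^k\|^2\ge(1-\lambda)\|w^k-\hu\|^2+(1-1/\lambda)\|\eta^{k+1}-\hu\|^2$.
Inserting this in \eqref{e:key}, multiplying by $\omega$ and using the definition
of $\kappa$, we get
\begin{equation}
\label{e:lin}
\omega F_k\ge\frac{\|p^{k+1}-\hx\|^2}{\tau}+m\|\eta^{k+1}-\hu\|^2
+\omega b\|\zeta^{k+1}-\hu\|^2\ge F_{k+1},
\end{equation}
where the last step follows from \eqref{e:proj}, $\omega=\lambda\theta$ and
$m\ge1/(2\delta)+\lambda(1-\theta)b$. Hence
$F_k\le\omega^kF_0\le\omega^k\Delta_0$, and the first inequality in \eqref{e:lin}
together with \eqref{e:proj} yields
\[
\frac{\|x^{k+1}-\hx\|^2}{\tau}+m\|u^{k+1}-\hu\|^2\le\omega^{k+1}\Delta_0 .
\]
Finally, take $\omega=(1+\theta)/(2+\kappa)$. This is the mediant of $1/(1+\kappa)$
and $\theta/1$, so it lies strictly between them. Moreover
$m=(1+\theta-\omega)/\gamma-\theta b\ge1/\gamma-\omega b$, because $1/\gamma\ge b$.
This proves \eqref{e:goal}.
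\end{proof}

\begin{remark}
\label{r:main}
\leavevmode
\begin{enumerate}
\item The derivation of \eqref{e:base} and of item \ref{t:i}, and the
identification of cluster points, are the usual arguments and also appear in
\cite{BL,BDV}. The simplification comes from \eqref{e:key} and \eqref{e:proj}.
Since $E_k$ is a sum of squares, its nonnegativity needs no proof (compare
\cite[(3.17)]{BL} and \cite[(3.18)]{BDV}). Weak convergence needs no auxiliary
parameters (compare \cite[(3.14)--(3.15)]{BL} and \cite[(3.15)--(3.16)]{BDV}). The
two rates need no telescoping of bilinear terms and no estimate of a leftover
bilinear term (compare \cite[(3.21)--(3.29) and (3.34)--(3.37)]{BL}).

\item\label{r:counter} Demiclosedness cannot simply be omitted from
Theorem~\ref{thm:main}\ref{t:ii}. Take $\HH=\GG=V=\RR$, $L=\Id$,
$A=B=C=D^{-1}=0$, $\beta=\delta=+\infty$, $\tau=\gamma=1/2$ and
\[
Tx=\begin{cases}(x+1)/2,&x>1,\\ 0,&x\le1.\end{cases}
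\]
Then $\Fix T=\{0\}$ and $Z=\{(0,0)\}$. Since $Tx$ lies between $0$ and $x$, we have
$|Tx|^2+|Tx-x|^2\le|x|^2$, which is \eqref{e:T} with $\alpha=1/2$. As
$J_{\gamma B^{-1}}=0$, iteration \eqref{e:alg} reduces to $u^{k+1}=0$ and
$x^{k+1}=Tx^k$. From $x^0=2$ we get $x^k=1+2^{-k}\to1\notin\Fix T$.

\item\label{r:rate} The proof of Theorem~\ref{thm:main}\ref{t:iv} gives a better
factor than the one in \cite{BL}. Choose $\omega=(1+\kappa)^{-1}$ in
\eqref{e:lin}. By \eqref{e:key} and \eqref{e:proj},
$2\chi\|u^{k+1}-\hu\|^2\le E_k\le F_k/\lambda\le(1+\kappa)F_k$. Hence, for every
admissible $\theta$, including $\theta=1$,
\[
(\forall k\in\NN)\quad
\|x^k-\hx\|^2\le\frac{\tau\Delta_0}{(1+\kappa)^k}\quad\text{and}\quad
\|u^{k+1}-\hu\|^2\le\frac{\Delta_0}{2\chi(1+\kappa)^{k-1}} .
\]

\item Suppose that $D^{-1}=0$, $\delta=+\infty$ and $t_k\equiv1$. In terms of
$(x^k,w^k)$, iteration \eqref{e:alg} becomes
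\begin{equation}
\label{e:onestep}
\left\lfloor
\begin{array}{l}
\eta^{k+1}=J_{\gamma_kB^{-1}}(w^k+\gamma_kLx^k)\\
p^{k+1}=J_{\tau_kA}\big(x^k-\tau_k(L^*\eta^{k+1}+Cx^k)\big)\\
x^{k+1}=Tp^{k+1}\\
w^{k+1}=P_V\big(\eta^{k+1}+\gamma_kL(p^{k+1}-x^k)\big).
\end{array}
\right.
\end{equation}
For subdifferentials, this is one step of TriPD \cite{LFP} followed by $T$ and
$P_V$, which explains why a diagonal metric is available. In general $D^{-1}$ is
evaluated at $u^k$ rather than at $w^k$. This is why $E_k$ splits the weight
$1/\gamma_k=1/(2\delta)+b_k$ between these two points, and why the shift in
\eqref{e:shift} is scaled by $1/b_k$ instead of $\gamma_k$.
\end{enumerate}
\end{remark}

\section{Application to constrained convex optimization}
\label{sec4}

In the equality constrained problem which motivates \cite{BL}, the shifted variable
is an ordinary multiplier estimate.

\begin{problem}
\label{prob:opt}
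Let $f\colon\RR^N\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous
and convex, let $L$ be a nonzero $n\times N$ real matrix and let $e\in\RR^n$. The
problem is to minimize $f(x)$ subject to $Lx=e$. We assume that there is a
Kuhn--Tucker pair, that is, a pair $(\hx,\hu)$ with $L\hx=e$ and
$-L^*\hu\in\partial f(\hx)$.
\end{problem}

Let $X$ be the affine subspace defined by some of the equations in $Lx=e$, and write
$\prox_{\tau f}=J_{\tau\partial f}$.

\begin{corollary}
Let $\tau,\gamma>0$ satisfy $\tau\gamma\|L\|^2<1$, let
$(x^0,w^0)\in\RR^N\times\RR^n$, and iterate
\begin{equation}
\label{e:opt}
(\forall k\in\NN)\quad
\left\lfloor
\begin{array}{l}
u^{k+1}=w^k+\gamma(Lx^k-e)\\
p^{k+1}=\prox_{\tau f}(x^k-\tau L^*u^{k+1})\\
w^{k+1}=w^k+\gamma(Lp^{k+1}-e)\\
x^{k+1}=P_Xp^{k+1}.
\end{array}
\right.
\end{equation}
Then $\|x^k-\hx\|^2/\tau+\|w^k-\hu\|^2/\gamma$ is nonincreasing for every
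Kuhn--Tucker pair $(\hx,\hu)$ of Problem~\ref{prob:opt}, and $(x^k,u^k)$ and
$(x^k,w^k)$ converge to the same Kuhn--Tucker pair.
\end{corollary}

\begin{proof}
In Problem~\ref{prob:main}, take $A=\partial f$, $B^{-1}\equiv e$, $C=0$,
$D^{-1}=0$, $\rho=\chi=0$, $\beta=\delta=+\infty$, $V=\RR^n$ and $T=P_X$. The map
$T$ is continuous and satisfies \eqref{e:T} with $\alpha=1/2$, and $Z$ is the set of
Kuhn--Tucker pairs. With $u^0=w^0$, iteration \eqref{e:onestep} is \eqref{e:opt}.
The claims follow from \eqref{e:fejer}, Theorem~\ref{thm:main}\ref{t:ii} and
$w^k-u^k\to0$.
\end{proof}

The iterates $(x^k,u^k)$ are those of the algorithm tested in
\cite[Section~4]{BL}. That algorithm is therefore a predictor-corrector multiplier
step, of the type introduced by Chen and Teboulle \cite{CT}, followed by a
projection.

\section{Conclusions}
\label{sec5}

A shift of the dual variable reduces the analysis of the projected primal-dual
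splitting to one inequality between sums of squares. This inequality yields the
three convergence results of \cite{BL} with their original constants, and it lowers
the linear factor from $(1+\theta)/(2+\kappa)$ to $1/(1+\kappa)$. It also shows what
is required of $T$: quasi-nonexpansiveness suffices for the two rates, while
averagedness and demiclosedness enter only in the proof of weak convergence.

\end{document}
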